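# Memory Capacity of Feedforward Matrix and Tensor Networks under Finite Dynamic Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Among noisy linear recurrent networks with a vector state, an amplifying feedforward chain has essentially the largest possible Fisher memory capacity. A matrix network has $N^2$ neurons, and its capacity is known to be at most $N^2$. We ask how much of this a matrix network can reach when its connectivity is feedforward, with self-connections allowed. The answer depends on the dynamic range. If the total activity is at most $e^L$ times the noise variance, where $L$ exceeds a fixed multiple of $\log N$, we prove that the optimal capacity has order
$$\min\{N+L^2,\ NL^{2/3},\ N^2\}.$$
Extensive memory therefore requires dynamic range $\exp(\Theta(N^{3/2}))$. For $L=o(\sqrt N)$ we also find the constant: the optimum is $(2+o(1))N$ with nonnegative self-connections and $(4+o(1))N$ with signed ones. In contrast, one feedback weight in one connectivity matrix permits capacity $N^2-1$ at polynomial dynamic range. We determine the corresponding trade-off for state tensors of every fixed order.

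## 1. Introduction

Feedforward structure is a standard explanation of short-term memory in recurrent neural networks (RNNs). Ganguli, Huh and Sompolinsky [1] showed that a noisy linear network of $n$ neurons has Fisher memory capacity at most $n$. Normal connectivity gives capacity exactly one, while an amplifying delay line gives capacity of order $n$. Hidden feedforward chains have also been proposed as a mechanism for working memory [2] and as an initialization for RNNs [3].

Matrix RNNs [4] keep an $N\times N$ state and update it by a bilinear map $X\mapsto U^TXV$. Renanse, Sharma and Chandra [5] carried the Fisher framework over to these networks. They obtained the bound $N^2$, considered finite dynamic range, and pointed to higher-order tensors as a further direction.

In this paper, we ask whether feedforward connectivity remains a good way to store the past under this weight sharing. If $U$ and $V$ are pure delay lines, every input vanishes after $N$ steps. Self-connections remove that obstruction, and triangular $U$ and $V$ can then produce $N^2$ distinct decay rates. The question is how many of these modes can be lifted above the noise.

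For dynamic range $e^L$ we find four regimes.

| Range of $L$ | Order of the optimal capacity |
|---|---|
| $c\log N\le L\le N^{1/2}$ | $N$ |
| $N^{1/2}\le L\le N^{3/4}$ | $L^2$ |
| $N^{3/4}\le L\le N^{3/2}$ | $NL^{2/3}$ |
| $N^{3/2}\le L$ | $N^2$ |

In the first regime the capacities of the two factors add. At a given lag, a factor with nonnegative spectrum responds only in an interval of frequencies. Multiplying two responses adds the lengths of these intervals. Larger capacities come from resolving exponentially close decay rates. The upper bounds hold for every input matrix and do not assume normality or diagonalizability.

The paper is organized as follows. Section 2 reviews earlier work and sets up the model and three tools. Section 3 proves the additive law and shows the effect of one feedback weight. Section 4 gives the full trade-off, and Section 5 discusses what remains open. Two technical lemmas are proved in the appendices.

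## 2. Background

### 2.1 Memory, amplification and numerical rank

The effect of dynamic range on Fisher memory was first studied in [1] for vector networks. Recently, Lee [6] described Fisher memory when the connectivity and its inverse are power bounded, and Qian and Pehlevan [7] studied trade-offs between activity and robustness in a recall task. Ran-Milo et al. [8] proved that real *diagonal* state space models need exponential size or parameters to copy their input. That obstruction does not cover triangular connectivity, which includes the delay line. The limitation found here comes from combining triangular and Kronecker structure.

Our upper bounds are estimates of numerical rank. Bounding the rank of a Gramian by rational functions is a standard method; see Beckermann and Townsend [9]. For normal matrices with real spectrum it gives a product of two logarithms, which corresponds to our term $L^2$. A phenomenon analogous to our additive law is the nearly linear numerical dimension of products of elliptic eigenfunctions, due to Lu and Steinerberger [10]. To our knowledge, the optimal capacity of feedforward matrix networks has not been studied.

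### 2.2 The Fisher memory curve

The linear matrix network of [5] is
$$X(n)=U^TX(n-1)V+Ws(n)+Z(n).$$
After vectorization, it is the case $d=2$, $U_1=V^T$, $U_2=U^T$ of
$$x(n)=Ax(n-1)+ws(n)+z(n),\qquad A=U_1\otimes\cdots\otimes U_d,\quad U_i\in\mathbb R^{N\times N}.\tag{1}$$
We assume that $A$ has spectral radius below one, that $\|w\|=1$, and that the $z(n)$ are independent standard Gaussian vectors. Given the signal, the stationary state is Gaussian with covariance
$$C=\sum_{k\ge0}A^kA^{kT}.$$
Its Fisher information about $s(n-k)$ is $J(k)=\|C^{-1/2}A^kw\|^2$.

**Definition 1** (Capacity and dynamic range). The *capacity* is $J_{tot}=\sum_{k\ge0}J(k)$. The *dynamic range* is $\operatorname{Tr}C$.

For a white input of unit variance, $\mathbb E\|x(n)\|^2$ lies between $\operatorname{Tr}C$ and $2\operatorname{Tr}C$. So this is the activity constraint of [1, 5], up to a factor of two.

**Remark 1.** The formulas in [5] use the covariance $\sum_{k,l}V^{lT}V^l\otimes U^{kT}U^k$. The exact covariance $C$ contains only the terms with $k=l$. The expression for the capacity in [5] is therefore at most $J_{tot}$. Our upper bounds apply to both quantities, and our lower bounds concern the exact Fisher information.

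**Definition 2** (Feedforward networks). The network (1) is *feedforward* if every $U_i$ is triangular. It is *leaky* if, in addition, all diagonal entries are nonnegative. We write $\mathcal J_d(N,L)$ and $\mathcal J_d^+(N,L)$ for the suprema of $J_{tot}$ over feedforward and leaky networks, respectively, with $\operatorname{Tr}C\le e^L$.

Orthogonal changes of basis in the factors preserve capacity and dynamic range. By the Schur decomposition, we may equally take the suprema over factors with real spectra and with nonnegative spectra.

Throughout, $d\ge2$ is fixed and $N$ is sufficiently large in terms of $d$. Implied constants depend only on $d$. Since $C\succeq I$, the constraint $\operatorname{Tr}C\le e^L$ implies $N^d\le e^L$.

For $0\le\lambda<1$, put $b_\lambda(z)=(z-\lambda)/(1-\lambda z)$. A *Blaschke product of degree $D$* is a product of $D$ such factors. The identity $|1-\lambda z|^2-|z-\lambda|^2=(1-|z|^2)(1-\lambda^2)$ gives
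$$\log\frac1{|b_\lambda(z)|}=\frac12\log\left(1+\frac{(1-|z|^2)(1-\lambda^2)}{|z-\lambda|^2}\right),\qquad |z|\le1.\tag{2}$$

### 2.3 Three tools

**Lemma 1** (Rank bounds). *Suppose $\operatorname{Tr}C\le e^L$. Then $J_{tot}\le D+1$ under either of the following conditions.*

*(a) There are scalar sequences $\phi_1,\dots,\phi_D$ and matrices $M_1,\dots,M_D$ with $\sum_k\|A^k-\sum_j\phi_j(k)M_j\|^2\le1$.*

*(b) There is a Blaschke product $B$ of degree $D$ with $\|B(A)\|\le e^{-L}$.*

*Moreover, $J_{tot}\le N^d$ and $\mathcal J_d\le2\mathcal J_d^+$.*

*Proof.* Let $M$ be the operator on $\ell^2$ with columns $A^kw$. Since $MM^T\preceq C$, the operator $C^{-1/2}M$ is a contraction. Thus $J_{tot}=\|C^{-1/2}M\|_F^2\le N^d$. For every orthogonal projection $P$, we also have
$$J_{tot}\le\operatorname{rank}P+\|M(I-P)\|_F^2.$$

In case (a), $M$ is within Frobenius distance one of an operator of rank at most $D$. Let $I-P$ project onto the kernel of that operator.

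In case (b), identify $\ell^2$ with the Hardy space $H^2$, so that $Mf=f(A)w$. Let $I-P$ project onto $BH^2$. This space has codimension $D$ and orthonormal basis $z^kB$. Hence
$$\|M(I-P)\|_F^2=\sum_k\|A^kB(A)w\|^2\le1.$$

Finally, let $C_2$ be the covariance for $A^2$. Then $C=C_2+AC_2A^T$, so $C^{-1/2}C_2^{1/2}$ and $C^{-1/2}AC_2^{1/2}$ are contractions. The even lags and the odd lags therefore each contribute at most the capacity of $(A^2,w)$. If $A$ is feedforward, then $A^2$ is leaky, and $\operatorname{Tr}C_2\le\operatorname{Tr}C$. ∎

The dynamic range constrains only the product of the factors. The next lemma, proved in Appendix A, transfers the constraint to each factor.

**Lemma 2** (Balanced factors). *If $\operatorname{Tr}C\le e^L$, then*
$$\|A^k\|^2\le e^L(1-e^{-L})^k.\tag{3}$$
*For a leaky network, the factors can be rescaled by positive numbers with product one so that the following holds with $K=4de^{3L/2}$. Each factor $U$ has eigenvalues $\lambda_1,\dots,\lambda_N\in[0,1)$, satisfies $\|U^k\|\le K$ for all $k\ge 0$, and obeys*
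$$\|(z-U)^{-1}\|\le K\prod_{a=1}^N|b_{\lambda_a}(z)|^{-1},\qquad |z|\le1.\tag{4}$$

For the lower bounds we use a tensor version of the strong early amplification in [1].

**Lemma 3** (Amplification). *Let $A_0=\bigotimes_iU_i^0$ and $w=\bigotimes_iu_i$, where the $u_i$ are unit vectors. Suppose that the covariance $C_0$ for $A_0$ has trace at most $R$, and that*
$$G=\sum_kA_0^kww^TA_0^{kT}$$
*has $D$ eigenvalues at least $1/R$. Then some network with factors similar to the $U_i^0$ has $J_{tot}\ge D-1$ and $\operatorname{Tr}C\le R^{3d+1}$.*

*Proof.* Put $S_i=u_iu_i^T+R^{3/2}(I-u_iu_i^T)$, $S=\bigotimes_iS_i$ and $A=SA_0S^{-1}$. Then $Sw=w$ and $S^{-2}\preceq ww^T+R^{-3}I$. Hence $C=S\tilde CS$, where
$$\tilde C=\sum_kA_0^kS^{-2}A_0^{kT}\preceq G+R^{-2}I.$$
It follows that $J_{tot}=\operatorname{Tr}(\tilde C^{-1}G)\ge D/(1+1/R)\ge D-1$, because $D\le N^d\le R$. Also $\tilde C\preceq C_0$ and $\|S\|^2\le R^{3d}$, which bounds the trace. ∎

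The same proof with $d=1$, applied to a delay line of length $n$, gives capacity at least $n-1$ at polynomial dynamic range. This is the vector benchmark.

## 3. Capacity at Moderate Dynamic Range

### 3.1 Feedforward networks

**Theorem 1** (Additive law). *There is a constant $c_d$ such that, for $L\ge c_d\log N$,*
$$d(N-2)-1\le\mathcal J_d^+(N,L)\le dN+O\big((NL)^{2/3}+L^2\big),$$
$$2d(N-2)-1\le\mathcal J_d(N,L)\le2dN+O\big((NL)^{2/3}+L^2\big).$$
*In particular, if also $L=o(\sqrt N)$, then $\mathcal J_d^+\sim dN$ and $\mathcal J_d\sim2dN$.*

We need a form of the oversampling estimate of Helms and Thomas [11]. It is proved in Appendix B.

**Lemma 4** (Sampling). *Let $h>0$, $\omega,y\ge0$, $0<\epsilon\le1/2$, and let $p\ge2$ be an integer. There is a space of functions on $[0,h]$, of dimension at most*
$$(1+\epsilon)h\omega/\pi+3p/\epsilon,$$
*that approximates each function $t\mapsto e^{-t\zeta}$ with $0\le\operatorname{Re}\zeta\le y$ and $|\operatorname{Im}\zeta|\le\omega$ to uniform error $e^{hy-p}$. The approximant depends continuously on $\zeta$.*

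*Proof of the upper bounds in Theorem 1.* By Lemma 1 it suffices to treat a leaky network, balanced as in Lemma 2. Fix $0<\epsilon\le1/2$ and put $H=\lceil e^{3L}\rceil$. By (3),
$$\sum_{k\ge H}\|A^k\|^2\le\tfrac12.$$
Choose a positive integer $\ell=O(L)$ with $(d+1)(2K)^de^{-\ell}\le(2H)^{-1/2}$.

**Step 1: the bandwidth of one factor.** For a factor $U$, define
$$\tau(\theta)=\sum_{a=1}^N\frac{1-\lambda_a^2}{|e^{\mathrm i\theta}-\lambda_a|^2},\qquad\Omega(t)=\operatorname{meas}\{\theta\in[0,\pi]:\tau(\theta)>t\}.$$
Since the $\lambda_a$ are nonnegative, $\tau$ is even and nonincreasing on $[0,\pi]$. It is a sum of Poisson kernels, so
$$\int_0^\infty\Omega(t)\,dt=\int_0^\pi\tau(\theta)\,d\theta=\pi N.\tag{5}$$

For an integer $T\ge1$, set
$$x=\frac{\ell}{\epsilon T},\qquad\omega=\Omega\big((1-\epsilon)^3T\big)+\frac{\pi x}{\epsilon}.$$
We claim that there is a matrix-valued measure $\mu$ on $\{0\le\operatorname{Re}\zeta\le x,\ |\operatorname{Im}\zeta|\le\omega\}$, of total variation at most $2K$, such that
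$$\Big\|U^{T+j}-\int e^{-j\zeta}\,d\mu(\zeta)\Big\|\le Ke^{-\ell}\qquad(j\ge0).\tag{6}$$

Start from Cauchy's formula on the unit circle,
$$U^{T+j}=\frac1{2\pi\mathrm i}\oint z^j\,z^T(z-U)^{-1}\,dz,\qquad z=e^{-\zeta}.$$
If $\omega\ge\pi$, this proves the claim. Otherwise $x<\epsilon$. Replace the arc $|\arg z|\ge\omega$ by the corresponding arc of radius $e^{-x}$ and two radial segments. No eigenvalue is crossed.

On the new pieces, $z=e^{-v-\mathrm i\theta}$ with $0\le v\le x$ and $\omega\le|\theta|\le\pi$. For $\lambda\in[0,1)$ we have $|e^{\mathrm i\theta}-\lambda|\ge|\theta|/\pi\ge v/\epsilon$. Hence $|z-\lambda|\ge(1-\epsilon)|e^{\mathrm i\theta}-\lambda|$. Equations (2) and (4) now give
$$|z|^T\|(z-U)^{-1}\|\le K\exp\left(-vT+\frac{v\,\tau(\theta)}{(1-\epsilon)^2}\right)\le Ke^{-\epsilon vT}.$$
So the inner arc contributes at most $Ke^{-\ell}$. The rest of the contour has length at most $2\pi+2$ and defines $\mu$.

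**Step 2: bandwidths add.** Let $\Omega_i$ and $\omega_i$ belong to $U_i$, and take the tensor product of the formulas (6). Up to an error $d(2K)^de^{-\ell}$, the matrix $A^{T+j}$ equals $\int e^{-j\zeta}d\nu(\zeta)$. Here $\nu$ has total variation at most $(2K)^d$ and is supported in
$$0\le\operatorname{Re}\zeta\le dx,\qquad|\operatorname{Im}\zeta|\le\omega_1+\dots+\omega_d.$$

Apply Lemma 4 with $h=\epsilon T$, $y=dx$ and $p=(d+1)\ell$. On the window $T\le k\le(1+\epsilon)T$, this approximates $A^k$ to error $(2H)^{-1/2}$. The number of scalar sequences used is at most
$$\frac{(1+\epsilon)\epsilon T}{\pi}\sum_{i=1}^d\Omega_i\big((1-\epsilon)^3T\big)+O(L/\epsilon).\tag{7}$$

**Step 3: summing over windows.** Put $T_1=1$ and $T_{n+1}=\lfloor(1+\epsilon)T_n\rfloor+1$. Then $O(L/\epsilon)$ windows cover the lags $1\le k<H$. The intervals $[T_n/(1+\epsilon),T_n]$ are disjoint and $\Omega_i$ is nonincreasing. By (5),
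$$\sum_n\epsilon T_n\,\Omega_i\big((1-\epsilon)^3T_n\big)\le\frac{1+\epsilon}{(1-\epsilon)^3}\,\pi N.$$

Extend each sequence by zero outside its window and for $k\ge H$. Use one further sequence for $k=0$. Summing (7) and applying Lemma 1(a) gives
$$J_{tot}\le\frac{(1+\epsilon)^2}{(1-\epsilon)^3}\,dN+O(L^2/\epsilon^2).$$
The choice $\epsilon=\min\{1/2,(L^2/N)^{1/3}\}$ finishes the proof. ∎

*Proof of the lower bounds in Theorem 1.* We use classical Laguerre filters, placed at a different time scale in each factor.

For $n\le N$, let $u=n^{-1/2}(1,\dots,1)^T$, and let $Q$ be the lower triangular $n\times n$ matrix with $Q+Q^T=-uu^T$. Put $f(t)=e^{tQ}u$ and $\psi(t)=\|e^{tQ}\|$. Then $\psi$ is nonincreasing and at most one. Both $Q$ and its strictly triangular part have norm at most one. The diagonal entries of $Q$ are $-1/(2n)$, so
$$\psi(t)\le e^{-t/(2n)}(1+t)^n.$$
Using this for $t\ge N^3$ gives $\int_0^\infty\psi=O(N^3)$. Differentiating $e^{tQ}e^{tQ^T}$ shows that $\int_0^\infty ff^T=I$.

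Set $\beta_i=N^{-8i}$ and $\rho=e^{-\beta_{d+1}}$. For $i\le d$ define
$$g_i(k)=\sqrt{\beta_i}\,\rho^kf(\beta_ik),\qquad\Theta_i(t)=e^{-2t\beta_{d+1}/\beta_i}f(t)f(t)^T.$$
Since $\int t\psi^2\le(\int\psi)^2$, we have $\int\Theta_i=I+O(N^{-2})$ in operator norm. Also $\int\|\Theta_i'\|\le4\int\psi$. Comparing the integral with a Riemann sum of mesh $q\beta_i$ gives
$$q\sum_{k\equiv a\ (\mathrm{mod}\ q)}g_i(k)g_i(k)^T=I+O(N^{-2})\qquad(0\le a<q\le N).\tag{8}$$
For $i<j$,
$$\sum_k\|g_i(k)\|\,\|g_j(k)\|\le\sqrt{\beta_i\beta_j}\Big(1+\beta_i^{-1}\!\int\psi\Big)=O(N^{-1}).$$
Together with (8) for $q=2$, this shows that the $2dn$ coordinate sequences of the $g_i(k)$ and $(-1)^kg_i(k)$ have Gram matrix $I+O(N^{-1})$.

Now take $n=N-2$ and $\sigma\in\{0,-1\}$, and set
$$U_i^0=\rho^{1/d}\big(e^{\beta_iQ}\oplus1\oplus\sigma\big),\qquad u_i=3^{-1/2}(u,1,1).$$
The coordinates of $A_0^kw$ include those of $3^{-d/2}\beta_i^{-1/2}g_i(k)$ for every $i$. When $\sigma=-1$, they also include these sequences multiplied by $(-1)^k$.

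By interlacing, $G$ has $dn$ eigenvalues at least $3^{-d}/2$ when $\sigma=0$, and $2dn$ such eigenvalues when $\sigma=-1$. Finally, $\operatorname{Tr}C_0\le N^d/(1-\rho^2)=N^{O(1)}$, so Lemma 3 applies with $R=N^{O(1)}$. ∎

### 3.2 Adding one feedback weight

The loss in Theorem 1 is not caused by the matrix representation alone.

**Theorem 2** (One feedback weight). *There is a matrix network with $J_{tot}\ge N^2-1$ and $\operatorname{Tr}C=N^{O(1)}$ that becomes leaky when one entry of one factor is set to zero.*

*Proof.* Keep the notation above, with $d=2$ and $n=N$. Let $U_1^0$ be the cyclic shift, with $u_1=e_1$. Let $U_2^0=\rho e^{\beta_1Q}$, with $u_2=u$. By (8) with $q=N$, the matrix $G$ is block diagonal with blocks
$$(N\beta_1)^{-1}\big(I+O(N^{-2})\big)\succeq I.$$
Apply Lemma 3 with $D=N^2$ and $R=N^2/(1-\rho^2)$. The similarity $S_1$ is diagonal, so the first factor remains a weighted cyclic shift. An orthogonal change of basis makes the second factor triangular, with positive diagonal. ∎

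## 4. The Effects of a Large Dynamic Range

Both bounds in this section use a parameter $1\le m\le N$. It represents a number of eigenvalues per dyadic scale of decay rates. Define
$$r_0=1,\qquad n_j=\min\{mr_j,N\},\qquad r_{j+1}=r_jn_j.$$
By induction, $n_j=\min\{m^{2^j},N\}$. In particular $r_1=m$, and
$$\Phi(m):=r_d=\prod_{j=0}^{d-1}\min\{m^{2^j},N\}=\min_{1\le j\le d}m^{2^j-1}N^{d-j}.\tag{9}$$
For matrices, $\Phi(m)=m^3$ when $m\le\sqrt N$.

### 4.1 An upper bound from clustering

Multiplying an eigenvalue by another that is much closer to one barely changes it. The spectrum of $A$ therefore forms clusters, and we can suppress a whole cluster with one repeated zero.

**Theorem 3** (Clustering bound). *If $m$ is an integer with $\log N\le m\le N$ and $\Phi(m)\le L$, then $\mathcal J_d(N,L)=O(NL/m)$.*

*Proof.* Consider a balanced leaky network. We construct the Blaschke product required by Lemma 1(b).

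**Step 1: scales.** Pool the $dN$ eigenvalues of the factors, with multiplicity and labelled by their factor. Put $\eta=1/(8dN)$. For each $s\ge1$, choose $\kappa_s\in[2^{-s},\frac32 2^{-s}]$ at distance at least $\eta2^{-s}$ from all the numbers $1-\lambda$. This is possible because the excluded set has measure at most $2^{-s}/4$.

An eigenvalue has *scale* $s\ge1$ if $\kappa_{s+1}<1-\lambda<\kappa_s$, and scale $0$ if $1-\lambda>\kappa_1$. At every scale $s$ we have $2^{-s-1}\le1-\lambda\le\frac32 2^{-s}$. Let $a_s$ count the eigenvalues of scale $s$, and put
$$\tilde a_s=\sum_{t\ge0}2^{-|s-t|}a_t,\qquad\text{so that}\qquad\sum_s\tilde a_s\le3dN.$$

Call $s$ *sparse* if $\sum_{t=s}^{s+r_j}\tilde a_t\le mr_j$ for all $0\le j<d$, and *crowded* otherwise. For fixed $j$, these sums total at most $6dNr_j$ over all $s$. Hence there are $O(N/m)$ crowded scales. At a sparse scale,
$$\sum_{t=s}^{s+r_j}\tilde a_t\le3dn_j\qquad(0\le j<d).\tag{10}$$

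**Step 2: contours.** For $s\ge1$, let
$$\mathcal E_s=\{z:|z|<1,\ |1-z|<\kappa_s\}.$$
This region contains exactly the eigenvalues of scale at least $s$.

For $s\ge0$ and $r\ge1$, let $\mathcal D_{i,s,r}$ be the union of the discs of radius $\eta2^{-s-r}$ about the eigenvalues of $U_i$ of scale $s$. It contains no other eigenvalue of $U_i$. Its boundary is at distance at least $\eta2^{-s-r}$ from the spectrum of $U_i$. On that boundary, $1-|z|\ge2^{-s-1}$ and $|1-z|\le2^{1-s}$.

All these boundaries have length at most $2\pi$. We claim that
$$\log\|(z-U_i)^{-1}\|\le\log K+\begin{cases}O(\tilde a_s\log N),&z\in\partial\mathcal E_s,\\ O(\tilde a_s(r+\log N)),&z\in\partial\mathcal D_{i,s,r}.\end{cases}\tag{11}$$
For $|z|=1$, this follows from (4). At all other boundary points, $2^{-s-1}\le|1-z|\le2^{1-s}$. Consider the fraction in (2) for an eigenvalue $\lambda$ of $U_i$ of scale $t$. Its numerator is $O(2^{-s-t})$.

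- If $|s-t|\ge3$, then $|z-\lambda|\ge2^{-\min(s,t)}/4$, so the fraction is $O(2^{-|s-t|})$.
- If $|s-t|\le2$, the fraction is $O(4^r/\eta^2)$, where we take $r=0$ for $\mathcal E_s$.

Summing (2) over the eigenvalues and using (4) proves (11).

Choose one such region $\mathcal R_i$ for each factor, and let $\Pi$ be the tensor product of the corresponding Riesz projections. For any Blaschke product $B$,
$$B(A)\Pi=\frac1{(2\pi\mathrm i)^d}\int_{\partial\mathcal R_1}\!\cdots\int_{\partial\mathcal R_d}B(z_1\cdots z_d)\bigotimes_i(z_i-U_i)^{-1}\,dz_1\cdots dz_d.\tag{12}$$
This follows by expanding $B$ in its power series.

We shall partition the scale vectors $(s_1,\dots,s_d)$ into product sets, called *blocks*, first grouping them by $s=\min_is_i$. For each block with nonzero projection $\Pi$, we give $B$ enough zeros that the estimate from (12) yields $\|B(A)\Pi\|\le e^{-2L}$. Zeros added for other blocks can only decrease $|B|$. Write $\xi=z_1\cdots z_d$.

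**Step 3: crowded scales.** For crowded $s$, a block is specified by the nonempty set $\mathcal I=\{i:s_i=s\}$. Use $\mathcal D_{i,s,1}$ for $i\in\mathcal I$ and $\mathcal E_{s+1}$ for the other factors. Then $1-|\xi|\ge2^{-s-1}$ and $|1-\xi|\le d2^{1-s}$. With $\lambda=1-2^{-s}$,
$$1-|b_\lambda(\xi)|^2=\frac{(1-|\xi|^2)(1-\lambda^2)}{|1-\lambda\xi|^2}\ge\frac1{2(2d+1)^2}.$$
By (11) and $\tilde a_{s+1}\le2\tilde a_s$, a zero at $\lambda$ of multiplicity $O(L+\tilde a_s\log N)$ suffices.

All crowded scales together need $O(NL/m+N\log N)$ zeros. This is $O(NL/m)$, because $m\log N\le m^2\le r_2\le L$.

**Step 4: sparse scales.** Sort the scales as $s=s_{(1)}\le\dots\le s_{(d)}$, and put $s_{(d+1)}=\infty$. Let $j\ge1$ be the least index with $s_{(j+1)}\ge s+r_j$. Then
$$s_{(l)}<s+r_{l-1}\qquad(1\le l\le j),\tag{13}$$
and $\mathcal I=\{i:s_i<s+r_j\}$ has exactly $j$ elements.

A block fixes $\mathcal I$ and $(s_i)_{i\in\mathcal I}$, and lets the other scales take all values at least $s+r_j$. These blocks partition the scale vectors with minimum $s$. For fixed $s$ and $j$, equations (10) and (13) bound the total number of eigenvalue tuples $(\lambda_i)_{i\in\mathcal I}$ in all these blocks by
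$$O(a_sn_1\cdots n_{j-1})=O(a_sr_j/m).\tag{14}$$

If $j=d$, add one zero at $\prod_i\lambda_i$ for each tuple. The Cayley–Hamilton theorem on the range of $\Pi$ gives $B(A)\Pi=0$.

If $j<d$, use $\mathcal D_{i,s_i,r_j}$ for $i\in\mathcal I$ and $\mathcal E_{s+r_j}$ for the other factors. Since $r_j\ge m\ge\log N$, equations (10) and (11) bound the logarithm of every resolvent norm by
$$\log K+O(r_jn_j)=\log K+O(r_{j+1})=O(L).$$
On the contours, $\xi$ is within $2d\,2^{-s-r_j}$ of one of the products $\lambda=\prod_{i\in\mathcal I}\lambda_i$. Each such product has $1-\lambda\ge2^{-s-1}$. For large $N$, it follows that
$$|b_\lambda(\xi)|\le4d\,2^{-r_j}\le2^{-r_j/2}.$$
So a zero of multiplicity $O(L/r_j)$ at each product suffices.

Since $r_d\le L$, each tuple costs $O(L/r_j)$ zeros in both cases. By (14), the sparse scales need $O(\sum_sa_sL/m)=O(NL/m)$ zeros.

The block projections sum to the identity, and at most $N^d\le e^L$ of them are nonzero. Hence $\|B(A)\|\le e^{-L}$, and Lemma 1 completes the proof. ∎

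### 4.2 A matching construction

**Theorem 4** (Nested decay rates). *Let $1\le m\le N$ be an integer and let $L\ge\max\{\Phi(m),\log N\}$. Put $S=\lceil\min\{L,N/m\}\rceil$. There is a leaky network with factors of size $2dN$ such that*
$$J_{tot}\ge S\,\Phi(m)-1,\qquad\log\operatorname{Tr}C=O(L).$$

*Proof.* We take decay rates from the floating-point numbers
$$\mathbb F=\{2^{-s}(1+a/m):s\in\mathbb Z,\ a=0,\dots,m-1\},$$
and call $s$ the exponent. The successor in $\mathbb F$ of a number $\alpha$ with exponent $s$ is $\alpha+2^{-s}/m$.

**Step 1: the rates.** Put $g=\lceil\log_2m\rceil+3$, and $q_j=\lceil n_j/m\rceil$ for $1\le j<d$. Then $q_j\le r_j$ and $n_j\le mq_j\le2n_j$. Let $\Gamma$ consist of the tuples $(\alpha_1,\dots,\alpha_d)\in\mathbb F^d$ whose exponents satisfy
$$2\le s_1\le S+1,\qquad g\le s_{j+1}-s_j<g+q_j.$$
Thus $|\Gamma|=Sm\prod_j(mq_j)\ge S\Phi(m)$. Each coordinate takes at most $m(S+\sum_jq_j)\le2dN$ values.

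To each tuple attach the rate $\gamma=\sum_j\alpha_j$. The choice of $g$ gives
$$\sum_{i>j}\alpha_i\le\frac{2^{-s_j}}{2m},\tag{15}$$
which is half the gap from $\alpha_j$ to its successor. So the rates are distinct, and $\gamma<2^{1-s_1}\le1/2$. We identify tuples with their rates.

**Step 2: separation.** Put $\chi(\gamma)=\log\tanh(\gamma/2)$. On $(0,1]$ we have $\gamma\chi'(\gamma)=\gamma/\sinh\gamma\ge2/3$. Therefore
$$\Delta(\gamma,\gamma'):=|b_{e^{-\gamma}}(e^{-\gamma'})|=\tanh\frac{|\chi(\gamma)-\chi(\gamma')|}{2}\ge\tanh\frac{|\log(\gamma/\gamma')|}{3}.$$
We claim that, for every $\gamma\in\Gamma$,
$$\sum_{\gamma'\ne\gamma}\log\frac1{\Delta(\gamma,\gamma')}=O(r_d).\tag{16}$$
Group the other tuples by the first coordinate $j$ at which they differ from the given one.

For $j\ge2$, there are at most $\prod_{i=j-1}^{d-1}(mq_i)=O(r_d/r_{j-1})$ such tuples. In every tuple, $s_j-s_1=O(r_{j-1})$. By (15), $|\log(\gamma/\gamma')|\ge2^{-O(r_{j-1})}$. Each term of (16) in this group is thus $O(r_{j-1})$, and the group contributes $O(r_d)$.

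For $j=1$, suppose that the first coordinates are $p\ge1$ places apart in $\mathbb F$. By (15), the larger rate is at least $(1+1/(4m))^p\ge e^{p/(8m)}$ times the smaller one. For each $p$ there are $O(r_d/m)$ such tuples. Moreover,
$$\sum_{p\ge1}\log\coth\frac p{24m}\le\int_0^\infty\log\coth\frac t{24m}\,dt=O(m).$$
This proves (16).

**Step 3: the network.** The sequences $(e^{-\gamma k})_{k\ge0}$ have Gram matrix
$$P=\big[(1-e^{-\gamma-\gamma'})^{-1}\big]_{\gamma,\gamma'\in\Gamma}.$$
The Cauchy determinant formula and (16) give
$$(P^{-1})_{\gamma\gamma}=(1-e^{-2\gamma})\prod_{\gamma'\ne\gamma}\Delta(\gamma,\gamma')^{-2}\le e^{O(L)}.$$
Since $|\Gamma|\le(2dN)^d$, the least eigenvalue of $P$ is at least $1/\operatorname{Tr}P^{-1}\ge e^{-O(L)}$.

Let $U_j^0$ be diagonal, with an entry $e^{-\alpha_j}$ for each possible value of $\alpha_j$, padded by zeros to size $2dN$. Let $u_j$ be the normalized all-ones vector. Then $(2dN)^{-d}P$ is a principal submatrix of $G$. Also $\|A_0\|\le\exp(-2^{-S-1})$, so
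$$\operatorname{Tr}C_0\le(2dN)^d\,2^{S+1}=e^{O(L)}.$$
Interlacing and Lemma 3 finish the proof. ∎

### 4.3 The optimal capacity

**Theorem 5** (Capacity of feedforward networks). *For every $d\ge2$ there is a constant $c_d$ such that, for all large $N$ and all $L\ge c_d\log N$, both $\mathcal J_d(N,L)$ and $\mathcal J_d^+(N,L)$ are within constant factors of*
$$F_d(N,L)=\min\left\{N+L^2,\ \min_{1\le j\le d}NL\left(\frac{N^{d-j}}{L}\right)^{1/(2^j-1)}\right\}.$$
*For matrix networks, $F_2(N,L)=\min\{N+L^2,\ NL^{2/3},\ N^2\}$.*

*Proof.* For $L\ge N^d$ we have $F_d=N^d$. By monotonicity in $L$ and the bound $J_{tot}\le N^d$, we may assume $L\le N^d$. Let $m_*\in[1,N]$ solve $\Phi(m_*)=L$. By (9),
$$F_d=\min\{N+L^2,\ NL/m_*\}.$$

For the upper bound, Theorem 1 gives $\mathcal J_d=O(N+L^2)$, since $(NL)^{2/3}\le N+L^2$. If $\lfloor m_*\rfloor\ge\log N$, Theorem 3 also gives $\mathcal J_d=O(NL/m_*)$. Otherwise $L\le(1+\log N)^{2^d}$. Then $N+L^2=O(N)=O(NL/m_*)$, because $m_*\le L$.

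For the lower bound, apply Theorem 4 with $m=\lfloor m_*\rfloor$. Since $m\ge m_*/2$, we have $\Phi(m)\ge2^{-2^d}L$. Together with Theorem 1, this gives capacity at least a constant multiple of
$$N+\min\{L^2,\ NL/m_*\}\ge F_d(N,L),$$
using factors of size at most $2dN$ and dynamic range $e^{O(L)}$.

To meet the prescribed size and range, apply this construction with $N$ and $L$ reduced by suitable constant factors. Then pad the factors and the input with zeros. Padding preserves capacity and adds at most $N^d$ to $\operatorname{Tr}C$. The reduction changes $F_d$ only by a constant factor. ∎

**Corollary 5.1** (The cost of extensive memory). *Fix $\varepsilon>0$. For large $N$, every feedforward network with $J_{tot}\ge\varepsilon N^d$ satisfies*
$$\log\operatorname{Tr}C\ge c\,\varepsilon^{3/2}N^{d-1/2},$$
*where $c>0$ depends only on $d$. Conversely, a leaky network with $\log\operatorname{Tr}C\le N^{d-1/2}$ can have capacity of order $N^d$.*

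*Proof.* The term $j=2$ in $F_d$ equals $N^{(d+1)/3}L^{2/3}$, which gives the first statement. At $L=N^{d-1/2}$ we have $m_*=\sqrt N$ and $F_d=N^d$, which gives the second. ∎

## 5. Discussion and Future Work

Feedforward connectivity behaves very differently in vector and matrix representations. At polynomial dynamic range, a feedforward vector network can use essentially all of its neurons. A leaky matrix network reaches only about $2N$ of the possible $N^2$, and a leaky tensor network only about $dN$ of $N^d$.

The upper bounds depend only on the spectra of the factors. They therefore also apply when the feedforward structure is hidden by a change of basis, as in [2]. For a matrix network to have superlinear capacity at polynomial dynamic range, one of its factors must have a non-real eigenvalue. Theorem 2 shows that closing a single chain into a ring is enough.

Several questions remain. The leading constants are determined only for $L=o(\sqrt N)$, and we have not optimized the polynomial dynamic ranges in Theorems 1 and 2. Our constants depend on $d$, so tensors whose order grows with their size are not covered. We have also treated only linear dynamics with isotropic noise. It would be interesting to know how the trade-off changes with a saturating nonlinearity, or with the external state memory proposed in [5].

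## Appendix A. Proof of Lemma 2

Related rescaling results for tensor products appear in [12]. The use of Blaschke products in resolvent estimates is standard; see, for example, [13]. We give a direct proof of the form needed here.

Since $C=ACA^T+I$ and $I\preceq C\preceq e^LI$, we have $ACA^T\preceq(1-e^{-L})C$. Iterating proves (3).

Next, suppose that matrices $P$ and $Q$ satisfy $\|P^k\|\,\|Q^k\|\le R$ for all $k\ge0$. Write $p_k=\|P^k\|$ and $q_k=\|Q^k\|$. We claim that
$$p_k^{\,l}\,q_l^{\,k}\le R^{k+l}\qquad(k,l\ge1).$$
This holds for $k=l$, since $R\ge1$. If $l>k$, submultiplicativity and induction on $k+l$ give
$$p_k^{\,l}\,q_l^{\,k}\le(p_kq_k)^k\,p_k^{\,l-k}\,q_{l-k}^{\,k}\le R^kR^l.$$
The case $k>l$ is symmetric.

Thus the finite numbers $\sup_k(p_k/R)^{1/k}$ and $\sup_l(q_l/R)^{1/l}$ have product at most one. So there is $t>0$ such that all powers of $tP$ and of $Q/t$ have norm at most $R$.

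Put $\delta=e^{-L}/(2d)$. By (3), all powers of $\bigotimes_i(e^\delta U_i)$ have norm at most $e^{L/2}$. Applying the preceding argument $d-1$ times rescales the factors so that
$$\|U_i^k\|\le e^{L/2-\delta k}.$$
Their spectra then lie in $[0,1)$. On $|z|=1$, the Neumann series gives
$$\|(z-U_i)^{-1}\|\le\frac{e^{L/2}}{1-e^{-\delta}}\le K.$$
The function $(z-U_i)^{-1}\prod_ab_{\lambda_a}(z)$ extends holomorphically to a neighborhood of the closed unit disc. The maximum principle gives (4). ∎

## Appendix B. Proof of Lemma 4

Put $\xi=\mathrm i\zeta$ and $t'=t-h/2$. Then $e^{-t\zeta}=e^{-h\zeta/2}e^{\mathrm it'\xi}$, and the first factor has modulus at most one.

Let $\sigma=(1+\epsilon)h/2$, $v_n=n\pi/\sigma$ and $\operatorname{sinc}v=(\sin v)/v$. The function
$$v\mapsto e^{\mathrm it'v}\operatorname{sinc}^p\!\left(\frac{\epsilon h(\xi-v)}{2p}\right)$$
has exponential type at most $\sigma$ and is square integrable on $\mathbb R$. The sampling theorem, evaluated at $v=\xi$, gives
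$$e^{\mathrm it'\xi}=\sum_{n\in\mathbb Z}e^{\mathrm it'v_n}\operatorname{sinc}^p\!\left(\frac{\epsilon h(\xi-v_n)}{2p}\right)\operatorname{sinc}\big(\sigma(\xi-v_n)\big).$$

Keep the terms with $|v_n|\le\omega+a_0$, where $a_0=2ep/(\epsilon h)$. Their number is at most
$$\frac{2\sigma(\omega+a_0)}{\pi}+1\le\frac{(1+\epsilon)h\omega}{\pi}+\frac{3p}{\epsilon}.$$

For a discarded term, put $a=|v_n|-\omega>a_0$. Since $|\operatorname{sinc}v|\le e^{|\operatorname{Im}v|}/|v|$, this term has modulus at most
$$e^{hy-p}\,\frac{(a_0/a)^p}{\sigma a}.$$
On each side, the values of $a$ are spaced by $\pi/\sigma$. Comparison with an integral bounds the total error by
$$2e^{hy-p}\left(\frac1{\sigma a_0}+\frac1{\pi p}\right)\le e^{hy-p}.\qquad∎$$
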